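\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}\,}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{\bf Decoding by linear spans, and unambiguous communication over
pure-state multiple access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical receiver who wants only some of the transmitted messages tests
membership in a union of typical sets. Sen observed that the direct quantum
analogue, a projection onto the linear span of typical subspaces, resists
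analysis. We ask what the unmodified span can do. For random codes over
finite memoryless classical-quantum channels, we give a single-letter region
in which the received state is almost orthogonal to the span of the typical
subspaces of all wrong candidates together. This is the full classical joint
typicality region if the receiver wants all the messages, or one message and
those on which it is superposed. In particular, span decoding achieves the
Chong-Motani-Garg inner bound for the interference channel.

We then turn near orthogonality to spans into unambiguous decoding, where the
receiver may declare an erasure but is never wrong. For a fixed number of
senders, every code with $N$ pure output states and average error $\epsilon$
has a subcode, smaller by $O(\log\log N+\log(1/\eta))$ bits per sender, with
an unambiguous decoder of erasure probability at most $\epsilon+\eta$.
Forbidding undetected errors therefore changes neither the capacity region
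nor the second order region of a pure-state multiple access channel. Two
examples show where spans behave worse than unions. In one of them, either of
two messages can be decoded unambiguously with probability tending to one,
but the pair only with probability tending to zero.
\end{abstract}

\section{Introduction}
Consider a multiple access channel (MAC) whose receiver wants the message
$m_1$ of the first sender and has no use for the message $m_2$ of the second.
Classically, she checks for each $m_1$ whether the output lies in the union
over $m_2$ of the conditionally typical sets of the pairs $(m_1,m_2)$. In his
paper on the quantum interference channel, Sen~\cite[Section~4.3]{Sen11}
considered replacing this union by the span of the conditionally typical
subspaces. We call the result the \emph{span decoder}. He set it aside because
the projector onto a span obeys no union bound, and worked instead with two
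other decoders, chosen according to the rates.

The difficulty is visible in a qubit: two nearly parallel vectors span the
whole space, including a vector almost orthogonal to both. Sen later dealt
with it by \emph{tilting} the subspaces apart in a larger
space~\cite{Sen18}. That method gives simultaneous decoders for any number of
senders; see Wilde~\cite{Wil26} for a recent treatment. It does not tell us
whether the untilted spans arising from a code are actually harmful.

There is an operational reason to find out. A decoder is \emph{unambiguous}
if it either outputs the right message or declares an erasure. Each of its
measurement operators must annihilate the span of the supports of all the
wrong output states~\cite{Che98,FDY04}. For this task one has to deal with
the span itself.

Our first result concerns random codes, with or without superposition, over
finite memoryless channels. Attach to every input tuple a subspace of about
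the typical dimension. We give a single-letter rate region in which the
received state is almost orthogonal to the span of the subspaces of all wrong
candidates (Theorem~\ref{thm:span}). Nothing is assumed about the angles
between the subspaces. The proof embeds many copies of the code in a larger
random code, so that the copies share most of their wrong candidates. One
subspace then contains all their wrong spans, and it is too small to hold all
their received states. It follows that the span decoder achieves the region
of Costa and El Gamal~\cite{CG87} in the situation above, and the
Chong-Motani-Garg form~\cite{CMGG08} of the Han-Kobayashi bound for the
interference channel.

Our second result holds for arbitrary codes with mixed outputs. The average
overlap of an output state with the span of the other outputs is a lower
bound on the erasure probability of unambiguous decoding. We show that a large
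subcode has erasure probability at most slightly above it
(Theorem~\ref{thm:convert}). If the outputs are pure, the overlap can in turn
be brought down to nearly the ordinary error probability
(Theorem~\ref{thm:pure}). Thus over $n$ uses of a pure-state MAC, all errors
can be turned into erasures at a cost of $O(\log n)$ bits per sender and an
increase of $O(1/n)$ in the failure probability.

The closest earlier result that we know is that of Takeoka, Krovi and
Guha~\cite{TKG13}, who achieved the capacity of a single sender pure-state
channel by unambiguous discrimination. With one sender, troublesome codewords
can be discarded, as in the restricted invertibility principle of Bourgain
and Tzafriri~\cite{BT87}. With several senders a subcode must be a product
set, and bad message tuples cannot in general be discarded without losing
rate~\cite{Due78}. The decoder must be exactly orthogonal to their outputs
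too, however ill-conditioned these are.

Finally, we show that spans do have limitations. There is a qubit channel on
which the span decoder fails for $R_1>0$ outside the closure of the
Costa--El Gamal region, although Sen's two decoders achieve more
(Theorem~\ref{thm:qubit}). Also, when the receiver wants two out of three
independent messages, the classical rate constraints do not keep the received
state out of the wrong span (Theorem~\ref{thm:pair}).

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} fixes the model and collects the tools.
Section~\ref{sec:span} analyses spans for random codes, and
Section~\ref{sec:unamb} constructs unambiguous decoders. The two examples are
in Section~\ref{sec:limits}, and some remaining questions are in
Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}
Alphabets are finite and Hilbert spaces are finite dimensional unless stated
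otherwise. Logarithms are to base two. We write $\Pi_W$ for the projector onto
a subspace $W$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator,
trace and Hilbert-Schmidt norms. For $S\subseteq[k]$ we put
$R(S):=\sum_{i\in S}R_i$ for rates and $M_S:=\prod_{i\in S}M_i$ for numbers of
messages. The restriction of a tuple $m$ to $S$ is $m_S$.

\subsection{Random codes and typical projectors}
\label{subsec:codes}
A channel with $k$ senders maps $x=(x_1,\ldots,x_k)$ to a state $\rho_x$ of a
system $B$. To allow superposition coding, give each sender $i$ a set of
\emph{ancestors} $a(i)\subseteq[i-1]$, with $a(l)\subseteq a(i)$ whenever
$l\in a(i)$. Put $\bar a(i):=a(i)\cup\{i\}$, and fix an input distribution
$p(x)=\prod_i p(x_i|x_{a(i)})$. The senders are \emph{independent} if every
$a(i)$ is empty.

Sender $i$ has $M_i=\lceil 2^{nR_i}\rceil$ messages, where $R_i\geq0$. For each
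value of $m_{\bar a(i)}$ she draws a codeword $x_i^n(m_{\bar a(i)})$
independently, letter by letter from $p(x_i|x_{a(i)})$, given the corresponding
codewords of her ancestors. Let $x^n(m)$ be the input tuple for the message
tuple $m$, and let $\rho_m:=\rho_{x^n(m)}$ be its output. Messages are always
uniformly distributed.

Call $A\subseteq[k]$ \emph{closed} if it contains the ancestors of its members.
Let $\cS$ be the family of complements of closed sets. It is closed under
union and intersection. Two message tuples share the codewords of the senders
in the closed set
\[
A(m,m'):=\{i: m_{\bar a(i)}=m'_{\bar a(i)}\}.
\]
If $A(m,m')=A$ then, given the shared codewords $x_A^n$, the states $\rho_m$
and $\rho_{m'}$ are independent. Each has mean
$\rho_{x_A^n}:=\E[\rho_{X^n}\mid X_A^n=x_A^n]$.

For $S\in\cS$ define
\[
f(S):=I(X_S:B|X_{S^c})=H(B|X_{S^c})-H(B|X).
\]
The function $f$ is submodular on $\cS$. Indeed $H(BX_A)$ is submodular in $A$
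by strong subadditivity, while $H(X_A)=\sum_{i\in A}H(X_i|X_{a(i)})$ is modular
on closed sets.

We need two standard consequences of the law of large numbers; see for
example~\cite{Wil11}.
\begin{fact}
\label{fact:typical}
Fix $\gamma>0$.
\begin{enumerate}
\item For $A\subseteq[k]$, let $\Pi_{x_A^n}$ be the spectral projector of
$\rho_{x_A^n}$ for the eigenvalues at most $2^{-n(H(B|X_A)-\gamma)}$. Then
$\epsilon_A:=\E\Tr[\rho_{X_A^n}(\id-\Pi_{X_A^n})]\to0$ as $n\to\infty$.
\item For a small enough typicality parameter, the conditionally typical
subspaces $V_{x^n}$ of the states $\rho_{x^n}$, taken to be zero for atypical
$x^n$, satisfy $\dim V_{x^n}\leq 2^{n(H(B|X)+\gamma)}$ and
$\E\Tr[\rho_{X^n}\Pi_{V_{X^n}}]\to1$.
\end{enumerate}
\end{fact}

\subsection{Two geometric lemmas}
The first lemma says that tests inside a subspace which the state nearly avoids
do little harm, regardless of their number.
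\begin{lemma}
\label{lem:seq}
Let $P_1,\ldots,P_t$ be projectors onto subspaces of $W$, and put
$C:=(\id-P_t)\cdots(\id-P_1)$. For any state $\rho$ and projector $P$,
\[
\Tr[PC\rho C^\dagger]\geq 1-4\sqrt{\Tr[\rho\Pi_W]}-2\sqrt{\Tr[\rho(\id-P)]}.
\]
\end{lemma}
\begin{proof}
The contraction $C$ fixes every vector of $W^\perp$, so $C-\id=(C-\id)\Pi_W$.
Hence
$\|PC\sqrt\rho\|_2\geq 1-\|(\id-P)\sqrt\rho\|_2-2\|\Pi_W\sqrt\rho\|_2$.
Now use $y^2\geq 2y-1$.
\end{proof}

The second says that a small subspace cannot hold many distinguishable states.
\begin{lemma}
\label{lem:small}
Let $\rho_1,\ldots,\rho_N$ be states with $\rho_m\leq\id/r$. Suppose that a
measurement identifies them with average error $\epsilon$. Then for every
subspace $W$,
\[
\frac1N\sum_m\Tr[\rho_m\Pi_W]\leq
\left(\sqrt\epsilon+\sqrt{\frac{\dim W}{rN}}\right)^2.
\]
\end{lemma}
\begin{proof}
Let $E_m$ be the measurement operators. Since $0\leq E_m\leq\id$,
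\[
\|\Pi_W\sqrt{\rho_m}\|_2
\leq\|(\id-E_m)\sqrt{\rho_m}\|_2+\|\Pi_WE_m\sqrt{\rho_m}\|_2
\leq\sqrt{\Tr[\rho_m(\id-E_m)]}+\sqrt{\Tr[\Pi_WE_m]/r}.
\]
Apply Minkowski's inequality to the average over $m$, and use
$\sum_mE_m\leq\id$.
\end{proof}

\subsection{Random product partitions}
\label{subsec:partitions}
Let $\cM=\cM_1\times\cdots\times\cM_k$ have $N$ elements. Partitions of the sets
$\cM_i$ divide $\cM$ into product sets, which we call \emph{cells}. In a
\emph{random $T$-partition}, every element of every $\cM_i$ is assigned
independently and uniformly to one of $T$ parts. Given a dimension $d$ and a
number $\eta\in(0,1)$ whose reciprocal is an integer, fix an integer $\ell$ and
define $\Lambda$ by
\begin{equation}
\label{eq:ell}
\ell\geq\max\{11,\ \log(kN^2d/\eta)\},\qquad \Lambda:=\ell^k.
\end{equation}
We use the matrix Chernoff bound in the following
form~\cite[Theorem~1.1]{Tro12}.
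\begin{fact}
\label{fact:chernoff}
Let $Y$ be a finite sum of independent random positive operators on a space of
dimension $q$, each of norm at most $b$. If $\|\E Y\|\leq\nu$ and $t\geq e\nu$,
then $\Pr[\|Y\|\geq t]\leq q(e\nu/t)^{t/b}$.
\end{fact}

\begin{lemma}
\label{lem:chernoff}
Let $Y_m$, $m\in\cM$, be positive operators on a space of dimension at most
$Nd$, with $\|Y_m\|\leq b$ and $\|\sum_mY_m\|\leq bT$. Fix $m^*\in\cM$, and let
$\cL$ be its cell in a random $T$-partition. With probability at least $1-\eta$,
we have $\|\sum_{m\in\cL}Y_m\|\leq\Lambda b$.
\end{lemma}
\begin{proof}
Write $\cL=\prod_i\cL_i$. The set $\cL_i$ contains $m_i^*$, and contains each
other element independently with probability $1/T$. Put
\[
Y^{(i)}(m_{i+1},\ldots,m_k):=\sum_{m_1\in\cL_1,\ldots,m_i\in\cL_i}Y_m .
\]
Condition on $\cL_1,\ldots,\cL_{i-1}$, and suppose that all the operators
$Y^{(i-1)}$ have norm at most $b':=\ell^{i-1}b$. Each $Y^{(i)}$ is then a sum of
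independent terms of norm at most $b'$. Its mean has norm at most
$b'+b\leq2b'$, the first term coming from $m_i^*$. Since $\ell\geq4e$,
Fact~\ref{fact:chernoff} shows that its norm exceeds $\ell b'$ with probability
at most $Nd\,2^{-\ell}$. There are at most $kN$ such events over all the steps.
\end{proof}

\begin{lemma}
\label{lem:select}
Suppose that each $\cM_i$ is partitioned into at most $T$ parts, and that
$g:\cM\to[0,1]$ has average at least $1-\beta$. Then $g$ has average at least
$1-\beta-\eta$ on some cell with $|\cL_i|\geq\eta|\cM_i|/(kT)$ for all $i$.
\end{lemma}
\begin{proof}
The parts violating the size bound cover at most a fraction $\eta/k$ of each
$\cM_i$. The cells satisfying it therefore carry total $g$-value at least
$(1-\beta-\eta)N$, on at most $N$ points.
\end{proof}

\section{Span decoding of random codes}
\label{sec:span}

\subsection{The span of all wrong candidates}
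Take a random code as in Section~\ref{subsec:codes}. The receiver wants $m_D$,
where $D$ is a nonempty closed set. Suppose that a subspace $V_{x^n}$ has been
attached in advance to every input tuple. Define the \emph{wrong span} and the
\emph{overlap} by
\[
W(m):=\sum_{m':\,m'_D\neq m_D}V_{x^n(m')},\qquad
s:=\frac1{M_{[k]}}\sum_m\Tr[\rho_m\Pi_{W(m)}],
\]
where a sum of subspaces means their span. The span decoder goes through the
candidates for $m_D$ in a fixed order. For the candidate $\hat m_D$ it measures
the projector onto
\[
\sum_{m':\,m'_D=\hat m_D}V_{x^n(m')},
\]
and it outputs the first candidate for which the projection succeeds. Every
test for a wrong candidate lies inside $W(m)$. By Lemma~\ref{lem:seq}, our task
is to bound $s$.

Assume that there is a vector $\kappa\in[0,\infty)^k$ such that
\begin{equation}
\label{eq:region}
\kappa(S)\leq f(S)\ \ \text{for all } S\in\cS,\qquad
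R(S)<\kappa(S)\ \ \text{for all } S\in\cS \text{ meeting } D.
\end{equation}
Let $\mu>0$ be the least slack in the strict inequalities, and fix
$0<\gamma<\mu/2$. The only property of the subspaces that we use is
\begin{equation}
\label{eq:dim}
\dim V_{x^n}\leq 2^{n(H(B|X)+\gamma)}\quad\text{for all }x^n.
\end{equation}

\paragraph{Copies of the code with common competitors:}
By symmetry, $\E s=\E\Tr[\rho_\one\Pi_{W(\one)}]$, where $\one=(1,\ldots,1)$.
Enlarge the random code by giving sender $i$ another
$K_i:=\lceil2^{n\kappa_i}\rceil$ messages, called \emph{new}. Let $j$ range over
the $K:=K_{[k]}$ tuples of new messages. For an original tuple $m$, let
$\phi_j(m)$ be obtained by replacing $m_i$ with $j_i$ for every
$i\in A(m,\one)$. In particular $\phi_j(\one)=j$.

The restriction of $\phi_j(m)$ to $\bar a(i)$ is a function of $m_{\bar a(i)}$.
This function is injective, since it is undone by changing every new message
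to $1$. So for each $j$, the code $m\mapsto x^n(\phi_j(m))$ has the same
distribution as the original code.

Let $W$ be the span of the subspaces $V_{x^n(\phi_j(m))}$ over all $j$ and all
$m$ with $m_D\neq\one_D$. It contains the wrong span of $\one$ in every copy, so
\begin{equation}
\label{eq:copies}
\E s\leq\frac1K\,\E\Tr\Big[\Pi_W\sum_j\rho_j\Big].
\end{equation}
Put $S:=A(m,\one)^c$. Since $D$ is closed, $m_D\neq\one_D$ exactly when $S$
meets $D$. For a given $S$, the tuple $\phi_j(m)$ is determined by $m_S$ and
$j_{S^c}$. Thus, for every realisation of the code,
\begin{equation}
\label{eq:w}
\dim W\leq 2^{n(H(B|X)+\gamma)}\sum_{S\in\cS:\,S\cap D\neq\emptyset}M_SK_{S^c}
\leq 4^kK\,2^{n(H(B|X)+\gamma-\mu)}=:w .
\end{equation}

\paragraph{The new states do not fit in $w$ dimensions:}
The block matrix $G$ with entries $G_{jj'}:=\sqrt{\rho_j}\sqrt{\rho_{j'}}$ has
the same nonzero eigenvalues as $\sum_j\rho_j$. Hence the trace in
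(\ref{eq:copies}) is at most the maximum of $\Tr[GQ]$ over projectors $Q$ of
rank at most $w$. We split $G$ by inclusion-exclusion and use a different
typical projector on each piece. This way of avoiding simultaneous smoothing
is borrowed from work on convex splitting and decoupling~\cite{CGB23,CW23}.

For closed $A$, let the map $\Phi_A$ keep the blocks with $A(j,j')=A$ and set
the others to zero. It multiplies the block $(j,j')$ by
\[
1[j_A=j'_A]\prod_{i\notin A}\big(1-1[j_{\bar a(i)}=j'_{\bar a(i)}]\big).
\]
Multiplication by any one of these indicators is a pinching. So $\Phi_A$
increases the trace norm by a factor of at most $2^k$.

Write $\Pi_{j_A}$ for the projector of Fact~\ref{fact:typical} belonging to the
codewords indexed by $j_A$. Define the positive block matrices
\[
G^A_{jj'}:=1[j_A=j'_A]\sqrt{\rho_j}\,\Pi_{j_A}\sqrt{\rho_{j'}},\qquad
\tilde G^A_{jj'}:=1[j_A=j'_A]\sqrt{\rho_j}\,(\id-\Pi_{j_A})\sqrt{\rho_{j'}}.
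\]
Then $G=\sum_A(\Phi_A(G^A)+\Phi_A(\tilde G^A))$, and
\[
\E\|\Phi_A(\tilde G^A)\|_1\leq2^k\,\E\Tr\tilde G^A=2^kK\epsilon_A.
\]
If $A(j,j')=A$, conditional independence gives
\[
\E\|G^A_{jj'}\|_2^2=\E\Tr[\rho_j\Pi_{j_A}\rho_{j'}\Pi_{j_A}]
=\E\Tr[\rho_{X_A^n}^2\Pi_{X_A^n}]\leq2^{-n(H(B|X_A)-\gamma)}.
\]
There are at most $KK_{A^c}$ such pairs, and $K_{A^c}\leq2^k2^{nf(A^c)}$ by
(\ref{eq:region}). Therefore
\[
\E\|\Phi_A(G^A)\|_2^2\leq2^kK\,2^{-n(H(B|X)-\gamma)}.
\]
A projector $Q$ of rank at most $w$ has $\|Q\|_2\leq\sqrt w$ and $\|Q\|\leq1$.
Combining these estimates with (\ref{eq:copies}) and (\ref{eq:w}), we get
\[
\E s\leq\frac1K\sum_A\Big(\sqrt w\,\E\|\Phi_A(G^A)\|_2
+\E\|\Phi_A(\tilde G^A)\|_1\Big)
\leq 8^k\,2^{-n(\mu/2-\gamma)}+2^k\sum_A\epsilon_A .
\]
The right hand side tends to zero. Lemma~\ref{lem:seq}, the concavity of the
square root and Fact~\ref{fact:typical} now give our first theorem.

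\begin{theorem}
\label{thm:span}
Suppose that the rates satisfy (\ref{eq:region}) for some $\kappa\geq0$. For
all small enough $\gamma>0$ and every assignment of subspaces obeying
(\ref{eq:dim}), the expected overlap of the random code tends to zero. If the
$V_{x^n}$ are the conditionally typical subspaces for a small enough typicality
parameter, the expected error of the span decoder tends to zero as well.
\end{theorem}

\subsection{Disinterested receivers and the interference channel}
The classical joint typicality decoder for $m_D$ works under the conditions
\begin{equation}
\label{eq:classical}
R(S)<f(S)\quad\text{for all }S\in\cS\text{ meeting }D.
\end{equation}
These follow from (\ref{eq:region}). If $D=[k]$ the converse is clear, since we
may take each $\kappa_i$ slightly larger than $R_i$.

Now let $D=\bar a(i_0)$ for some sender $i_0$, and assume
(\ref{eq:classical}). A set in $\cS$ meets $D$ exactly when it contains $i_0$.
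We find $\kappa$ by the usual tight set argument for polymatroids. Choose
$\kappa$ coordinatewise maximal in the nonempty compact set
\[
\{\kappa\geq0:\ \kappa(S)\leq f(S)\text{ for all }S\in\cS,\ \
\kappa_i\leq R_i\text{ for all }i\neq i_0\}.
\]
Call $S\in\cS$ tight if $\kappa(S)=f(S)$. By submodularity, the union $U$ of all
tight sets is tight. By maximality, $U$ contains $i_0$ and every $i$ with
$\kappa_i<R_i$. Thus $\kappa(U)=f(U)>R(U)$, while $\kappa_i=R_i$ outside $U$.
For every $S$ containing $i_0$ we conclude that
\[
\kappa(S)-R(S)\geq\kappa([k])-R([k])>0.
\]

\begin{corollary}
\label{cor:classical}
If $D=[k]$, or $D=\bar a(i_0)$ for some $i_0$, the conclusions of
Theorem~\ref{thm:span} hold throughout the region (\ref{eq:classical}).
\end{corollary}

With two independent senders $X,Y$ and $D=\{1\}$, the region is
\[
R_1<I(X:B|Y),\qquad R_1+R_2<I(XY:B).
\]
This is the Costa--El Gamal region, for which the span decoder was considered
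in~\cite{Sen11}.

Next take three senders $X,Z,Y$, with $Z$ superposed on $X$, an output depending
only on $(z,y)$, and $D=\{1,2\}=\bar a(2)$. The region becomes
\[
\begin{array}{ll}
R_2<I(Z:B|XY), & R_1+R_2<I(Z:B|Y),\\
R_2+R_3<I(ZY:B|X),\quad & R_1+R_2+R_3<I(ZY:B).
\end{array}
\]
These are the four inequalities of Chong, Motani and Garg. In their code for the
interference channel, each receiver sees such a MAC once we average over the
personal codeword of the other sender, on which her decoder does not depend. A
time sharing variable with rational probabilities is absorbed by grouping
channel uses into blocks, and other distributions follow by continuity. Hence
one span decoder at each receiver achieves their inner bound.

\section{Unambiguous decoding}
\label{sec:unamb}
In this section a \emph{code} is any family of states $\rho_m$ in dimension $d$,
indexed by a product set $\cM=\prod_{i=1}^k\cM_i$ of size $N$. A \emph{subcode}
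is its restriction to a product subset. A decoder is a family of positive
operators $E_m$ with $\sum_mE_m\leq\id$. It is unambiguous if
$\Tr[\rho_{m'}E_m]=0$ for all $m'\neq m$, and its erasure probability is then
$1-N^{-1}\sum_m\Tr[\rho_mE_m]$.

Let $W(m)$ be the span of the supports of the $\rho_{m'}$ with $m'\neq m$, and
put
\[
Q_m:=\id-\Pi_{W(m)},\qquad s:=1-\frac1N\sum_m\Tr[\rho_mQ_m].
\]
An unambiguous decoder has $E_m\leq Q_m$, so it erases with probability at least
the overlap $s$.

\subsection{From spans to a measurement}
The projectors $Q_m$ need not form a measurement. Measuring them one after
another does not give an unambiguous decoder either: if the right test fails,
it disturbs the state, and a later test may accept. We shall make their sum
small by three successive random partitions, each refining the cells of the
previous one, while preserving exact orthogonality inside each cell. The last
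step follows the idea of random paving for matrices with small
entries~\cite{BT91,Tro08}.

Take $\eta$, $\ell$ and $\Lambda$ as in (\ref{eq:ell}). The same $\ell$ is
admissible for every cell of $\cM$. By the \emph{loss} of a step we mean the
decrease in the average, over all $m\in\cM$, of the probability that the
operator for $m$ accepts $\rho_m$.

\paragraph{Step 1, bounding the sum by $2\Lambda$:}
Put $\Sigma:=\sum_mQ_m$ and
\[
Y_m:=(\Sigma+2\Lambda\id)^{-1/2}\,Q_m\,(\Sigma+2\Lambda\id)^{-1/2}.
\]
Then $\|Y_m\|\leq1/(2\Lambda)$ and $\sum_mY_m\leq\id$. Take a random
$T_1$-partition with $T_1:=2\Lambda$, and call a cell $\cL$ good if
\begin{equation}
\label{eq:good}
\sum_{m\in\cL}Q_m\leq\tfrac12\Sigma+\Lambda\id.
\end{equation}
By Lemma~\ref{lem:chernoff}, each $m$ lies in a good cell with probability at
least $1-\eta$.

For a good cell, let $\Pi_\cL$ project onto the span of the supports of its
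states. Put $F_m:=\Pi_\cL Q_m\Pi_\cL$ for $m\in\cL$. The key point is that
$Q_m\Pi_\cL=0$ for every $m\notin\cL$, so that
$\Pi_\cL\Sigma\Pi_\cL=\sum_{m\in\cL}F_m$. Compressing (\ref{eq:good}) by
$\Pi_\cL$ and rearranging gives
\begin{equation}
\label{eq:bounded}
\sum_{m\in\cL}F_m\leq2\Lambda\id.
\end{equation}
Also $0\leq F_m\leq\id$, and $\Tr[\rho_{m'}F_m]=\Tr[\rho_{m'}Q_m]$ for
$m,m'\in\cL$. In the other cells put $F_m:=0$. The expected loss is at most
$\eta$, and we fix a partition with at most this loss.

From now on we only decrease the operators. They will therefore continue to
annihilate the other states of their cell.

\paragraph{Step 2, removing large cross terms:}
Put $\tau:=\eta^2/\Lambda$. Refine by a random $T_2$-partition, where
$T_2:=2\Lambda/(\tau\eta)$. Define
\[
C_m:=\sum_{m'}F_m^{1/2}F_{m'}F_m^{1/2},
\]
the sum running over the $m'\neq m$ in the refined cell of $m$. Each other
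member of the old cell remains with probability at most $1/T_2$. So
(\ref{eq:bounded}) gives $\E C_m\leq\tau\eta\,\id$.

Let $\Theta_m$ be the spectral projector of $C_m$ for the eigenvalues at most
$\tau$. Since $\id-\Theta_m\leq C_m/\tau$, we have
$\E[\id-\Theta_m]\leq\eta\id$. Put $Z_m:=F_m^{1/2}\Theta_m$. Then
$Z_mZ_m^\dagger\leq F_m$, and replacing $F_m$ by $Z_mZ_m^\dagger$ has expected
loss at most $\eta$. Again we fix a partition with at most this loss.

\paragraph{Step 3, bounding the sum by $1+\eta$:}
Within a current cell, form the block matrix
$\Gamma:=(Z_m^\dagger Z_{m'})_{m,m'}$. It acts in dimension at most $Nd$ and has
the same norm as $\sum_mZ_mZ_m^\dagger$, which is at most $2\Lambda$. Its
diagonal blocks lie between $0$ and $\id$. Let $\Delta$ be $\Gamma$ with these
blocks removed, so that $-\id\leq\Delta\leq2\Lambda\id$.

Let $J_m$ be the projector onto block $m$. The positive operators
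$\Delta J_m\Delta$ have sum $\Delta^2\leq4\Lambda^2\id$, and
\[
\|\Delta J_m\Delta\|
=\Big\|\sum_{m'\neq m}Z_m^\dagger Z_{m'}Z_{m'}^\dagger Z_m\Big\|
\leq\|\Theta_mC_m\Theta_m\|\leq\tau .
\]
Refine by a random $T_3$-partition, where $T_3:=4\Lambda^2/\tau$. By
Lemma~\ref{lem:chernoff}, with probability at least $1-\eta$ the final cell
$\cL'$ of a given $m$ satisfies $\|\Delta J\Delta\|\leq\Lambda\tau=\eta^2$, where
$J:=\sum_{m'\in\cL'}J_{m'}$. In such a cell $\|J\Delta J\|\leq\eta$, and so
\[
\Big\|\sum_{m\in\cL'}Z_mZ_m^\dagger\Big\|=\|J\Gamma J\|\leq1+\eta .
\]
Put $E_m:=Z_mZ_m^\dagger/(1+\eta)$ in these cells and $E_m:=0$ elsewhere. This is
an unambiguous decoder for each final cell. The expected loss of the step is at
most $2\eta$.

Altogether we have used at most $T_1T_2T_3=16\Lambda^6/\eta^5$ parts per sender
and lost at most $4\eta$. An application of Lemma~\ref{lem:select} to
$g(m)=\Tr[\rho_mE_m]$ finishes the proof of the next theorem.

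\begin{theorem}
\label{thm:convert}
Consider any $k$-sender code with overlap $s$, and let $\eta,\ell$ be as in
(\ref{eq:ell}). Each message set can be partitioned into at most
$16\ell^{6k}/\eta^5$ parts so that the cells have unambiguous decoders whose
erasure probability, averaged over all message tuples, is at most $s+4\eta$. In
particular, some subcode with
\[
|\cL_i|\geq\frac{\eta^6}{16k\,\ell^{6k}}\,|\cM_i|\quad\text{for all }i
\]
has an unambiguous decoder with erasure probability at most $s+5\eta$.
\end{theorem}

\subsection{Channels with pure outputs}
Suppose now that each $\rho_m$ is maximally mixed on a subspace of dimension
$r$, the same for all $m$. Pure states are the case $r=1$. Suppose also that
some decoder has average error $\epsilon$. The overlap of the code may still be
$1$, but we can reduce it by passing to a cell.

Put $T_0:=k/\eta^2$. Let $O_i\subseteq\cM_i$ contain each message independently
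with probability $1/T_0$. Let $W$ be the span of the supports of all $\rho_{m'}$
for which $m'_i\in O_i$ for some $i$. Then $\E\dim W\leq\eta^2rN$.

For a fixed $m$, its cell in a random $T_0$-partition has the same distribution
as $\prod_i(O_i\cup\{m_i\})$. Every tuple of this product other than $m$ has its
state supported in $W$, and $W$ does not depend on $m$. By
Lemma~\ref{lem:small} and concavity, the overlap of $\rho_m$ with the span of
the other states in its cell, averaged over $m$ and the partition, is at most
\[
\E\frac1N\sum_m\Tr[\rho_m\Pi_W]\leq(\sqrt\epsilon+\eta)^2\leq\epsilon+3\eta .
\]
Fix a partition meeting this bound. Lemma~\ref{lem:select} gives a subcode with
overlap at most $\epsilon+4\eta$, in which each sender keeps a fraction at least
$\eta^3/k^2$ of her messages. We apply Theorem~\ref{thm:convert} to that
subcode and obtain the following.

\begin{theorem}
\label{thm:pure}
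Consider a $k$-sender code whose states are pure, or more generally maximally
mixed on subspaces of a common dimension. Suppose that it can be decoded with
average error $\epsilon$, and let $\eta,\ell$ be as in (\ref{eq:ell}). Then some
subcode with
\[
\log|\cL_i|\geq\log|\cM_i|-6k\log\ell-9\log(1/\eta)-\log(16k^3)
\quad\text{for all }i
\]
has an unambiguous decoder with erasure probability at most $\epsilon+9\eta$.
\end{theorem}

For pure states we may restrict to their span and take $d\leq N$. The theorem
therefore also covers pure outputs in infinite dimensions, such as coherent
states. Taking $\eta=1/n$ gives the asymptotic statement.

\begin{corollary}
\label{cor:mac}
Fix $k$. A code for $n$ uses of a pure-state MAC, with $2^{O(n)}$ message tuples
and average error $\epsilon$, has a subcode that can be decoded unambiguously
with erasure probability at most $\epsilon+9/n$. Each sender loses at most
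$(6k+9)\log n+O(1)$ bits.
\end{corollary}

Conversely, an unambiguous decoder is an ordinary decoder if erasures are
counted as errors. So the two criteria have the same capacity region, which for
finite channels was found by Winter~\cite{Win01}. They also have the same second
order region, by which we mean the message lengths achievable up to $o(\sqrt n)$
bits with failure probability at most $\epsilon+o(1)$. Constraints on individual
codewords are inherited by subcodes, so the same holds in their presence.

\paragraph{Some loss is necessary:}
Project the standard basis of $\mathbb{C}^N$ onto the orthogonal complement of
the all-ones vector and normalise. The resulting vectors $\psi_m$ have pairwise
inner products $-1/(N-1)$, and measuring in the standard basis identifies them
with error $1/N$. Take any $M$ of them, with sum $v$. An unambiguous decoder for
these satisfies
\[
\sum_m\bra{\psi_m}E_m\ket{\psi_m}=\sum_m\bra vE_m\ket v\leq\langle v|v\rangle
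=M\Big(1-\frac{M-1}{N-1}\Big).
\]
Its erasure probability is at least $(M-1)/(N-1)$. A loss of order
$\log(1/\eta)$ bits in Theorem~\ref{thm:pure} is thus unavoidable, even for one
sender.

\subsection{Several receivers}
Let the senders be independent. Suppose that for each $i$ in some set
$I\subseteq[k]$, a receiver obtains a pure state in a system $B_i$ and wants
$m_i$. Assume that
\begin{equation}
\label{eq:ic}
R(S)<H(B_i|X_{S^c})\quad\text{for all }i\in I\text{ and all }S\ni i .
\end{equation}
Apply Corollary~\ref{cor:classical} to each receiver, taking $V_{x^n}$ to be the
line through her output for every $x^n$, typical or not. By Markov's inequality,
with probability tending to one all the overlaps are $o(1)$. Fix such a code.

The states of receiver $i$, averaged over the other senders' messages, form a
one-sender code with the same overlap. Theorem~\ref{thm:convert} with $\eta=1/n$
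partitions $\cM_i$ into polynomially many parts, with unambiguous decoders of
average erasure probability $o(1)$. These decoders stay unambiguous when the
other senders drop messages. The parts smaller than $1/n$ times the average part
cover at most a fraction $1/n$ of $\cM_i$. Averaging over products of the
remaining parts, we find one on which the sum of the erasure probabilities is
$o(1)$.

\begin{corollary}
\label{cor:ic}
For pure outputs and independent senders satisfying (\ref{eq:ic}), the random
code has, with probability tending to one, a subcode in which every receiver
$i\in I$ decodes $m_i$ unambiguously with erasure probability $o(1)$. The senders
in $I$ lose $O(\log n)$ bits each, and the other codebooks are unchanged.
\end{corollary}

\section{Where spans differ from unions}
\label{sec:limits}

\subsection{An interferer with a high rate}
For two senders, Sen also achieves every pair with $R_1<I(X:B)$, whatever the
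value of $R_2$, by switching to a decoder that treats the second sender as noise.
The span decoder need not achieve these pairs.

Let $x$ be uniform over the four Pauli operators $\sigma_x$, and let $y$ be a
uniform bit. For $0<\alpha<\pi/4$ let the output be
\[
\sigma_x\big(\cos\alpha\ket0+(-1)^y\sin\alpha\ket1\big).
\]
Then $I(X:B|Y)=I(XY:B)=1$ and $I(X:B)=1-h(\sin^2\alpha)$, where $h$ is the binary
entropy. The last quantity is close to $1$ for small $\alpha$. As
in~\cite{Sen11}, call a sequence $\delta$-typical if its letter frequencies have
relative error at most $\delta$. Fix $0<\delta<1$. The subspace $V_{x^ny^n}$ is
the line through the output if the pair is $\delta$-typical, and is zero
otherwise.

Let $J$ be the number of distinct $\delta/3$-typical words in the second
codebook. With probability tending to one, $J\geq2^{n\min\{R_2,1\}-o(n)}$. Fix
such a codebook, and put $q:=J2^{-n}$. For each $x^n$, the $J$ corresponding
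outputs are linearly independent. By Pauli averaging, the projector onto their
span has mean $q\id$ over $x^n$. Each of the $J$ pairs is $\delta$-typical with
probability $1-o(1)$, uniformly. Hence the test $P$ for a candidate $m_1$
satisfies $\E P\geq q\id-\Xi$ for some $\Xi\geq0$ with $\Tr\Xi=o(J)$.

Consider the tests preceding the correct one. They are independent of each other
and of the received state, whose mean is $2^{-n}\id$. Let $\omega_t$ be the
expected unnormalised state after $t$ of them have failed. Then
$\omega_t\leq2^{-n}\id$, and so
\[
\Tr\omega_{t+1}\leq(1-q)\Tr\omega_t+o(q).
\]
It follows that $\Tr\omega_t\leq(1-q)^t+o(1)$, uniformly in $t$. Averaged over
$m_1$, the probability of reaching the correct test is at most $1/(qM_1)+o(1)$.
This tends to zero if $R_1+\min\{R_2,1\}>1$. Together with
Corollary~\ref{cor:classical}, we get the exact threshold.

\begin{theorem}
\label{thm:qubit}
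For this channel and input distribution, the expected error of the span decoder
for $m_1$ tends to zero if $R_1+R_2<1$. It tends to one if $R_1>0$ and
$R_1+R_2>1$.
\end{theorem}

\subsection{Two wanted messages out of three}
Take three independent senders and $D=\{1,2\}$. Adding the inequalities of
(\ref{eq:region}) for $\{1,3\}$ and $\{2,3\}$ gives
\begin{equation}
\label{eq:twice}
R_1+R_2+2R_3<f(\{1,2,3\})+f(\{3\}),
\end{equation}
in which the interferer is counted twice. This does not follow from
(\ref{eq:classical}). We now show that some constraint beyond
(\ref{eq:classical}) is needed in Theorem~\ref{thm:span}.

The two-qubit unit vector $\psi:=\ket{{+}{+}}-\ket{00}=\frac12(-1,1,1,1)$ has
amplitudes of equal modulus in both the computational and the Hadamard bases.
For $x,y\in\{0,1\}^2$, apply to it the phase flips given by $y$ and then the bit
flips given by $x$. The result is $\pm\ket{\hat y}-\ket x$, where $\ket{\hat y}$
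is a Hadamard basis vector. Averaging this state over either $x$ or $y$ gives
$\id/4$.

Take the tensor product of $60$ such vectors. This defines states $\psi_{xy}$,
for $x,y\in(\{0,1\}^2)^{60}$, in dimension $d=2^{120}$. They average to $\id/d$
over either index. Let $U_x$ be spanned by the computational basis vectors that
agree with $x$ in at least $30$ of the $60$ blocks. Define $U'_y$ in the same way
in the Hadamard basis. Every term in the expansion of the tensor product has at
least $30$ factors of one of the two kinds, so
\[
\psi_{xy}\in U_x+U'_y,\qquad
\dim(U_x+U'_y)\leq u:=2\cdot2^{60}\cdot3^{30}<2^{-11}d .
\]
This is the pigeonhole splitting familiar from the cap set
problem~\cite{CLP17,EG17}.

The first two senders choose $x$ and $y$ uniformly. The third tosses a fair coin
and then chooses $z$ uniformly from either $u$ \emph{narrow} letters or $d$
\emph{wide} letters. Choose unit vectors $\psi_{xyz}$ very close to $\psi_{xy}$
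so that, for each $(x,y)$, the narrow ones span $U_x+U'_y$ and the wide ones span
$\mathbb{C}^d$. These are the channel outputs. By continuity of entropy we may
arrange that $f(S)>119.5$ for every $S$ meeting $\{1,2\}$. The rates
\[
(R_1,R_2,R_3)=(\tfrac14,\tfrac14,119)
\]
then satisfy (\ref{eq:classical}).

A word $z^n$ with exactly $\lceil n/5\rceil$ narrow letters has probability
\[
(2d)^{-n}(d/u)^{\lceil n/5\rceil}\geq2^{-118.8n}.
\]
So the third codebook contains all such words, except with probability at most
$2^{118.8n}\exp(-2^{0.2n})$. With probability tending to one, all but a vanishing
fraction of its codewords also have at least $2n/5$ narrow letters. Fix a
codebook with both properties. The first two codebooks may be arbitrary, provided
that each has at least two messages.

Suppose that $(x^n,y^n,z^n)$ is sent, and that $z^n$ has at least $2n/5$ narrow
letters. At each narrow position $t$, split the output into a vector of $U_{x_t}$
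and a vector of $U'_{y_t}$, and expand the tensor product. Every term has at
least $\lceil n/5\rceil$ factors of one kind. So it lies in one of the spaces
\[
\bigotimes_{t\in\Omega}U_{x_t}\otimes\bigotimes_{t\notin\Omega}\mathbb{C}^d,
\qquad
\bigotimes_{t\in\Omega}U'_{y_t}\otimes\bigotimes_{t\notin\Omega}\mathbb{C}^d,
\]
for some set $\Omega$ of $\lceil n/5\rceil$ positions.

To cover the first space, keep $m_1$, change $m_2$ to any other message, and let
the third sender run through the words that are narrow exactly on $\Omega$. All
these tuples are wrong, and the span of their outputs contains the first space.
The second is covered by keeping $m_2$ and changing $m_1$. Thus the received
vector lies exactly in the wrong span.

On the other hand, (\ref{eq:ic}) holds for $I=\{1,2\}$ when each of $B_1$, $B_2$
carries the output of this channel. Corollary~\ref{cor:ic} leaves the third
codebook unchanged, so the preceding argument applies to the subcode it provides.

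\begin{theorem}
\label{thm:pair}
There are a pure-state channel with three independent senders, an input
distribution, and positive rates satisfying (\ref{eq:classical}) for
$D=\{1,2\}$, with the following properties.
\begin{enumerate}
\item If $V_{x^n}$ is the line through the output for every $x^n$, the expected
overlap of the random code tends to one.
\item For some sequence of codes approaching these rates, each of $m_1$ and $m_2$
has an unambiguous decoder with erasure probability tending to zero. For the same
codes, every unambiguous decoder for the pair $(m_1,m_2)$ has erasure probability
tending to one.
\end{enumerate}
\end{theorem}

Classically this cannot happen, since the receiver can run both decoders on the
same output. Here she can still run one after the other, and by gentle
measurement she obtains the pair with small error. But the slight disturbance
caused by the first decoder destroys the certainty of the second.

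\section{Discussion and open problems}
\label{sec:discussion}
The span has no union bound, but its dimension is subadditive. For codes this is
often enough, because many transmitted states can be made to face the same
competitors. That observation yields both the analysis of the span decoder and,
for pure outputs, the equivalence of errors and erasures.

We have not determined the exact region in which the overlap vanishes for a
general channel and a general set $D$. Theorem~\ref{thm:pair} shows that
(\ref{eq:classical}) is not sufficient, but it does not show that
(\ref{eq:twice}) is the best possible additional constraint. It also concerns the
span of all wrong candidates at once, and leaves open whether the sequential span
decoder achieves (\ref{eq:classical}) for every $D$.

The term of order $\log\log N$ in Theorem~\ref{thm:pure} comes from the matrix
Chernoff bound. We do not know whether it can be removed for two or more senders.

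\end{document}
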